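# The cost of the line search constant in a Liu–Storey projection method for monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Liu–Storey projection method of Mahdi and Shiker accepts a step α when −F(x+αd)ᵀd ≥ σα‖d‖². We determine how σ affects the worst-case number of iterations. Let F be L-Lipschitz, let R bound the initial distance to a solution, and let ε be the residual tolerance. Put S = L/σ and Q = LR/ε, and suppose that S, Q and the product of L with the first trial step are sufficiently large. For monotone equations in dimension at least five, the worst case has exact order S²Q². In dimension at least four, the exact order is SQ² for cocoercive equations. It is Sκ log Q for strongly monotone equations with large condition number κ and Q ≥ 16κ². Each of these lower bounds holds on an open set of starting points. For gradients of convex functions we prove the bound O(S^{3/2}Q), which is linear in 1/ε. When Q and the first trial step are large enough, this bound is attained by some directions with the same descent and norm properties as the Liu–Storey direction. Whether the Liu–Storey direction itself attains it is left open.

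**Keywords:** Projection Algorithm, Monotone Equations, Liu–Storey Method, Line Search and Iteration Complexity.

## 1. Introduction

We consider the system

$$F(x)=0,\qquad x\in\mathbb R^n, \tag{1.1}$$

where F is continuous and monotone, that is, (F(x)−F(y))ᵀ(x−y) ≥ 0 for all x, y. The technique of Solodov and Svaiter [2] finds a trial point $z_k=x_k+\alpha_kd_k$ and projects $x_k$ onto the hyperplane through $z_k$ with normal $F(z_k)$:

$$x_{k+1}=x_k-\delta_kF(z_k),\qquad \delta_k=\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}. \tag{1.2}$$

Mahdi and Shiker [1] combine (1.2) with a three-term version of the Liu–Storey (LS) direction [4]; see also [5]. Write $F_k=F(x_k)$, $y_k=F_{k+1}-F_k$ and $w_k=y_k+r(z_k-x_k)$. The direction is $d_0=-\lambda F_0$ and

$$d_{k+1}=-\lambda F_{k+1}+\frac{(F_{k+1}^Tw_k)d_k-(F_{k+1}^Td_k)w_k}{D_k}, \tag{1.3}$$

where $D_k=\max\{\theta\|d_k\|\|w_k\|,\ |d_k^Tw_k|,\ -d_k^TF_k\}$. The step length must satisfy

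$$-F(x_k+\alpha d_k)^Td_k\ge\sigma\alpha\|d_k\|^2. \tag{1.4}$$

This test appears in [3]. What distinguishes it in [1] is the reduced constant σ = τγ/2, with τ, γ ∈ (0,1).

Reducing σ looks harmless. It admits steps closer to the exact line search by which [1] motivates (1.3). But an exact step has $F(z_k)^Td_k=0$, and then (1.2) does not move at all. We therefore ask: *can backtracking keep landing near the exact step for a whole run, and what does a small σ then cost?*

Let L be a Lipschitz constant of F, R a bound on the initial distance to a solution, and ε the tolerance. Put

$$S=L/\sigma,\qquad Q=LR/\varepsilon .$$

Table 1.1 gives the answer when S, Q and the product of L with the first trial step are sufficiently large.

**Table 1.1: Worst-case number of iterations**

| Class of F | Order | Attained |
|---|---|---|
| monotone | S²Q² | by (1.3), for n ≥ 5 |
| cocoercive | SQ² | by (1.3), on linear systems with n ≥ 4 |
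| μ-strongly monotone, κ = L/μ | Sκ log Q | by (1.3), on linear systems with n ≥ 4, if κ is large and Q ≥ 16κ² |
| gradient of a convex function | at most S^{3/2}Q | by other admissible directions, under the conditions of Theorem 4.4 |

The extragradient method needs O(Q²) iterations for monotone equations [7] and O(κ log Q) for strongly monotone ones [8]. For fixed parameters, the method of [1] is thus quartic in L where the extragradient bound is quadratic.

The existing theory of derivative-free projection methods gives convergence and upper bounds on rates; see [6] for a unified treatment. The first three upper bounds in the table follow routinely from the basic inequality of [2], and we do not claim them as new. To our knowledge, the matching lower bounds and the last row are new. For the last row we borrow from Davis and Drusvyatskiy [9] the idea of using a Moreau envelope as a potential. The linear examples use the fact that extrapolation replaces an eigenvalue Λ by Λ(1−tΛ), which is exploited for another purpose in [10].

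Section 2 states the algorithm, Section 3 proves the upper bounds, and Section 4 constructs the problems that attain them.

## 2. Projection Based Method

The formulas printed in [1] contain misprints. We have written the direction in the form required by Lemma 3.1 of [1], and we use backtracking as in its Lemma 3.2. As in (1.1), there is no constraint set.

**2.1. Algorithm (MOH2 of [1]):**

1. Choose $x_0$, numbers $\lambda,\theta,r,\sigma,\bar\alpha,\varepsilon>0$ and ρ ∈ (0,1). Set k = 0.
2. Stop if $\|F_k\|\le\varepsilon$. Otherwise compute $d_k$ from (1.3).
3. Let $\alpha_k$ be the largest of $\bar\alpha,\bar\alpha\rho,\bar\alpha\rho^2,\dots$ that satisfies (1.4).
4. Put $z_k=x_k+\alpha_kd_k$. Stop if $\|F(z_k)\|\le\varepsilon$.
5. Compute $x_{k+1}$ from (1.2), increase k by one and go to step 2.

Let N be the index k at which the algorithm stops. We write

$$d_k=-\lambda q_k,\quad q_k=F_k+e_k,\quad t_k=\lambda\alpha_k,\quad \bar t=\lambda\bar\alpha,\quad u_k=x_k-z_k=t_kq_k,\quad G_k=F(z_k).$$

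Then $t_k$ is the largest trial value $t=\bar t\rho^{\,j}$ such that

$$F(x_k-tq_k)^Tq_k\ge\sigma t\|q_k\|^2. \tag{2.1}$$

The letters c and C denote positive constants that depend only on λ, θ and ρ.

**2.2. Remark (scaling):** For a, ℓ > 0, replace F(x) by aℓF(x/ℓ), and replace $(x_0,\sigma,\bar\alpha,r,\varepsilon)$ by $(\ell x_0,a\sigma,\bar\alpha/a,ar,a\ell\varepsilon)$. This multiplies all $x_k$ and $z_k$ by ℓ. It leaves N, S, Q, κ and $\bar tL$ unchanged. Hence L and ε may be normalized to any positive values.

## 3. Global Complexity Test

In this section we assume:

- **B1.** There is a solution x\* of (1.1) with ‖x₀−x\*‖ ≤ R.
- **B2.** F is monotone and L-Lipschitz.
- **B3.** S ≥ 1, Q ≥ 1 and $\bar tL\ge1$.

Put $B=(1+(\lambda\theta)^{-2})^{1/2}$ and $M=1+2B^2/\rho$. We call a sequence of directions *admissible* if

$$F_k^Te_k=0,\qquad \|e_k\|\le\|F_k\|/(\lambda\theta). \tag{3.1}$$

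In that case $F_k^Tq_k=\|F_k\|^2$ and $\|F_k\|\le\|q_k\|\le B\|F_k\|$.

**3.1. Lemma:** The directions (1.3) are admissible. Moreover $e_0=0$, $D_k\ge\lambda\|F_k\|^2$, and

$$e_{k+1}=\frac{(F_{k+1}^Ty_k)q_k-(F_{k+1}^Tq_k)y_k}{D_k},\qquad \|e_{k+1}\|\le\frac B\lambda\,\frac{\|F_{k+1}\|}{\|F_k\|}\,\|y_k\|. \tag{3.2}$$

**Proof:** The numerator in (1.3) is $(d_kw_k^T-w_kd_k^T)F_{k+1}$. The matrix here is skew-symmetric, with norm at most $\|d_k\|\|w_k\|$. This gives (3.1), and hence $D_k\ge-d_k^TF_k=\lambda\|F_k\|^2$. Since $w_k-y_k$ is parallel to $d_k$, we may replace $w_k$ by $y_k$ in the numerator. This gives the formula in (3.2), and the same norm estimate gives the inequality. □

**3.2. Lemma:** For admissible directions the line search is finite. For k < N and every x ∈ ℝⁿ,

$$G_k^Tu_k\ge\sigma\|u_k\|^2,\qquad \|G_k\|\le ML\|u_k\|,\qquad \delta_k\ge\delta_*:=\frac{\sigma}{M^2L^2}, \tag{3.3}$$

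$$\|x_k-x\|^2-\|x_{k+1}-x\|^2=\delta_k\left[G_k^Tu_k+2G_k^T(z_k-x)\right]. \tag{3.4}$$

In particular, $\|x_k-x^*\|$ is nonincreasing.

**Proof:** The left side of (2.1) is at least $\|F_k\|^2-Lt\|q_k\|^2$. Since σ ≤ L, every t ≤ 1/(2LB²) is accepted. By B3, it follows that $t_k\ge\rho/(2LB^2)$. Hence

$$\|G_k\|\le\|F_k\|+L\|u_k\|\le(1/t_k+L)\|u_k\|\le ML\|u_k\|.$$

The first inequality in (3.3) restates (2.1), and the third follows from the first two. Expanding (1.2) and using $\delta_k\|G_k\|^2=G_k^Tu_k$ gives (3.4). Finally, $G_k^T(z_k-x^*)\ge0$ by monotonicity. □

We call F *cocoercive* if (F(x)−F(y))ᵀ(x−y) ≥ ‖F(x)−F(y)‖²/L for all x, y. We call it *μ-strongly monotone* if the left side is always at least μ‖x−y‖².

**3.3. Theorem:** Under B1–B3, and for any admissible directions:

(a) N ≤ M⁴S²Q².

(b) If F is cocoercive, then N ≤ M²SQ²/2.

(c) If F is μ-strongly monotone and κ = L/μ, then N ≤ 1 + 4M²Sκ log Q.

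**Proof:** Take x = x\* in (3.4), with k < N. The right side is at least $\delta_k^2\|G_k\|^2\ge\delta_*^2\varepsilon^2$. In the cocoercive case it is also at least $2\delta_*\varepsilon^2/L$. Summation gives (a) and (b).

In case (c), the right side is at least $2\mu\delta_k\|z_k-x^*\|^2$. From $\|G_k\|\le L\|z_k-x^*\|$ and (3.3) we get $\delta_k\|z_k-x^*\|^2\ge\delta_*\|u_k\|^2$. Therefore

$$2\delta_k\|z_k-x^*\|^2\ge\delta_*\left(\|u_k\|^2+\|z_k-x^*\|^2\right)\ge\tfrac12\delta_*\|x_k-x^*\|^2.$$

So $\varepsilon<\|F_k\|\le LR\,e^{-k\mu\delta_*/4}$ for k < N, which gives (c). □

Section 2 of [1] also raises the minimization of a smooth function f. The usual descent argument is not available here, because accepted steps may be much longer than 1/L. However, the Moreau envelope of f with parameter 1/σ decreases at every iteration.

**3.4. Theorem:** Suppose that B1–B3 hold and F = ∇f with f convex. Then, for any admissible directions,

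$$N\le8M^2S^{3/2}Q.$$

**Proof:** Put

$$\varphi_k=\min_x\left\{f(x)+\tfrac\sigma2\|x-x_k\|^2\right\}-f(x^*)\ge0.$$

Fix k < N and let $\hat x$ be the minimizer. Then $\hat F:=F(\hat x)=\sigma(x_k-\hat x)$. Convexity gives $f(\hat x)-f(x^*)\le\hat F^T(x_k-x^*)-\|\hat F\|^2/\sigma$, so

$$\varphi_k\le R\|\hat F\|. \tag{3.5}$$

By the Baillon–Haddad theorem [11], an L-Lipschitz gradient of a convex function is cocoercive. Since $z_k-\hat x=\hat F/\sigma-u_k$, this gives

$$G_k^T(z_k-\hat x)\ge\|\hat F\|^2/\sigma-\hat F^Tu_k+\|G_k-\hat F\|^2/L.$$

Use $\hat x$ as a competitor in the definition of $\varphi_{k+1}$. By (3.4) and the first inequality in (3.3),

$$\begin{aligned}\varphi_k-\varphi_{k+1}&\ge\frac{\sigma\delta_k}2\left[G_k^Tu_k+2G_k^T(z_k-\hat x)\right]\\&\ge\frac{\delta_k}2\left[\|\sigma u_k-\hat F\|^2+\|\hat F\|^2+\frac2S\|G_k-\hat F\|^2\right].\end{aligned}$$

The Cauchy–Schwarz inequality gives

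$$\|G_k\|^2\le\left(2+\frac S2\right)\left(\frac12\|\hat F\|^2+\frac2S\|G_k-\hat F\|^2\right),$$

and 2 + S/2 ≤ 5S/2. Together with (3.5) and $\|G_k\|>\varepsilon$, this yields

$$\varphi_k-\varphi_{k+1}\ge\frac{\delta_*}5\left(\frac{\varphi_k^2}{R^2}+\frac{\varepsilon^2}S\right).$$

Hence the integral of $(s^2/R^2+\varepsilon^2/S)^{-1}$ over $[\varphi_{k+1},\varphi_k]$ is at least $\delta_*/5$. Its integral over [0,∞) is $\pi R\sqrt S/(2\varepsilon)$. Thus $N\le(5\pi/2)M^2S^{3/2}Q$. □

## 4. Worst-Case Test Problems

We identify ℝ² with ℂ, with inner product $\langle a,b\rangle=\operatorname{Re}(\bar ab)$, and write $h_+=\max\{h,0\}$. Each example extends to higher dimensions by adding coordinates on which F does not depend and in which it is zero.

In the first example, $F(x_k)$ and $F(z_k)$ stay almost perpendicular. A fast rotation, present only at the trial points, keeps $\|F(z_k)\|$ large without producing progress. A slow rotation in another plane contributes just enough for the line search to accept.

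**4.1. Theorem:** There are c, C > 0 with the following property. If $\min\{S,Q,\bar tL\}\ge C$, then there is a monotone L-Lipschitz map F on ℝ⁵, with F(0) = 0, for which Algorithm 2.1 needs

$$N\ge c\,S^2Q^2=c\,\frac{L^4R^2}{\sigma^2\varepsilon^2}$$

iterations from every point of a nonempty open subset of the ball ‖x₀‖ < R.

**Proof:** Put K = 484, T = 90/ρ and $b=(128T)^{-1/2}$. By Remark 2.2 we may take L = 503 and ε = b/2. Define

$$g=(72K^2\sigma/\rho)^{1/2},\qquad \zeta=Tg^2,\qquad \omega=2g/R,\qquad \chi_0=\zeta+i.$$

For C large, we have $\bar t\ge1$ and R ≥ 4, and g is below any prescribed constant. In particular, we may assume ζ ≤ 1, 2g ≤ b and ωT ≤ 1/2.

*Step 1: the map.* Let χ(h) = χ₀ for h ≤ 0, let χ(h) = 0 for h ≥ 1, and let

$$\chi(h)=h^2(1-h)^2+\chi_0(1-3h^2+2h^3)\qquad(0\le h\le1).$$

Everywhere |χ| ≤ 2 and Re χ ≥ 0. On [0,1] we have Re χ ≥ h²(1−h)² and |χ′| ≤ 11h(1−h). Let $P_a$ be the projection onto the disc of radius a about 0. On ℂ×ℝ×ℂ define

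$$F(v,h,p)=\big(\chi(h)P_4v+6(v-P_2v),\ \ Kh_+,\ \ i\omega p\big).$$

Then F(0) = 0, and F is Lipschitz with constant 2 + 11 + 6 + K = 503.

A Lipschitz map is monotone if the quadratic form of its derivative is nonnegative almost everywhere, as mollification shows. The p-block contributes zero to this form. For an increment $(\dot v,\dot h)$, the rest is

$$\langle\chi P_4'\dot v+6(I-P_2')\dot v,\dot v\rangle+\dot h\langle\chi'P_4v,\dot v\rangle+K\dot h^2\,\mathbf 1_{h>0}.$$

For |v| < 4, the first term is at least $(\operatorname{Re}\chi)|\dot v|^2$. For |v| > 4 we have $\|P_2'\|\le1/2$, so it is at least $(-2+3)|\dot v|^2$. The second term vanishes unless 0 < h < 1. In that range its absolute value is at most

$$44h(1-h)|\dot h||\dot v|\le h^2(1-h)^2|\dot v|^2+K\dot h^2.$$

Thus F is monotone.

*Step 2: the induction.* Start from any point with

$$b<|v_0|<2,\qquad 1<h_0<2,\qquad R/3<|p_0|<R/2.$$

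Then ‖x₀‖ < R. Consider the conditions

$$b\le|v_k|\le2,\qquad h_k=h_0,\qquad |p_k|\le R/2,\qquad e_k^v=0,\qquad \|e_k\|\le g/4, \tag{4.1}$$

where superscripts denote components. They hold for k = 0. We show that if they hold and $|p_k|\ge R/4$, then the algorithm does not stop at k and they hold for k+1.

*Step 3: the line search.* We have $F_k=(0,Kh_0,i\omega p_k)$ with $g/2\le\omega|p_k|\le g$. Therefore $q_k^v=0$, $q_k^h\ge h_0$ and $K\le\|q_k\|\le3K$. For every t ≥ 1 the trial point has h ≤ 0, so

$$F(x_k-tq_k)=\big(\chi_0v_k,\ 0,\ i\omega(p_k-tq_k^p)\big).$$

For such t, the left side of (2.1) does not depend on t. It equals

$$a_k=\langle i\omega p_k,q_k^p\rangle\in[g^2/8,\ 5g^2/4].$$

By the choice of g, every t ∈ [1,1/ρ] is accepted and every t > T is rejected. Since $\bar t\ge1$, some trial value lies in [1,1/ρ]. Hence $1\le t_k\le T$, and

$$m_k:=G_k^Tu_k=t_ka_k\in[g^2/8,\ 2Tg^2].$$

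Also $|G_k^p|\le2g\le b\le|\chi_0v_k|$. Both $\|F_k\|$ and $\|G_k\|$ exceed ε, so the algorithm continues, and

$$\delta_k\le2Tg^2/b^2,\qquad m_k/2\le\delta_k|\chi_0v_k|^2\le m_k. \tag{4.2}$$

*Step 4: the projection.* Since $G_k^h=0$, we have $h_{k+1}=h_0$. Next, $v_{k+1}=(1-\delta_k\chi_0)v_k$, so

$$|v_{k+1}|^2-|v_k|^2=\delta_k\left(\delta_k|\chi_0v_k|^2-2\zeta|v_k|^2\right).$$

By (4.2), this is nonpositive if $|v_k|\ge1$. It is nonnegative if $|v_k|\le2b$, because then $2\zeta|v_k|^2\le g^2/16$. For small g, the ratio $|v_{k+1}|/|v_k|$ lies in [1/2, 2]. Hence $b\le|v_{k+1}|\le2$.

Multiplication by i is skew-symmetric, so $\langle p_k,G_k^p\rangle=t_ka_k=m_k$. Since $\delta_k|G_k^p|^2\le m_k$, we obtain

$$0\le|p_k|^2-|p_{k+1}|^2\le2\delta_km_k\le8T^2g^4/b^2. \tag{4.3}$$

In particular, $\|F_{k+1}\|\le\|F_k\|$. Moreover $y_k=(0,0,-i\omega\delta_kG_k^p)$. By (3.2), $e_{k+1}^v=0$ and $\|e_{k+1}\|\le2B\delta_kg/\lambda$. By (4.2), this is at most g/4 for small g. The induction is complete.

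The algorithm therefore cannot stop before $|p_k|<R/4$. By (4.3), this takes at least $cR^2/g^4$ iterations. In our normalization, R is a constant multiple of Q and g² is a constant multiple of 1/S. □

The next two lower bounds need only linear maps. The iteration itself holds the ratio of two residual components in the narrow range where the line search barely accepts.

**4.2. Lemma:** Suppose that t = 1 is a trial value. Let ν ∈ ℂ∖{0} have Re ν ≥ 0, and let ι = σ + |ν| be sufficiently small in terms of λ, θ and ρ. Put

$$\zeta=(30+140/\lambda)\sigma,\qquad \Lambda=2+i\sqrt{2+\operatorname{Re}(\nu-\nu^2)+\zeta},$$

and let F(x) = Ax on ℂ², with A = diag(Λ,ν). Then, for all x₀ in a nonempty open cone, Algorithm 2.1 has

$$N\ge\frac{c}{\sigma(\operatorname{Re}\nu+|\nu|^2)}\,\log\frac{|\nu|\,\|x_0\|}{2\varepsilon}. \tag{4.4}$$

**Proof:** Below, the constants in O(·) depend only on λ, and o(σ) abbreviates $O(\sqrt\iota\,\sigma)$. We have

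$$\operatorname{Re}(\Lambda-\Lambda^2)=\operatorname{Re}(\nu-\nu^2)+\zeta,$$

$$\Lambda-\Lambda^2=-3\sqrt2\,i+O(\iota),\qquad \operatorname{Im}\Lambda^2=4\sqrt2+O(\iota),\qquad |1-\Lambda|^2=3+O(\iota).$$

Write $F_k=(\xi_k,\eta_k)$ and $X_k=1-\operatorname{Re}\nu-|\xi_k|^2/|\eta_k|^2$. The cone is defined by η₀ ≠ 0 and 3σ < X₀ < ζ. We prove by induction, for as long as the algorithm runs, that

$$3\sigma\le X_k\le\zeta,\qquad \|e_k+(i\beta_k\xi_k,0)\|\le\sqrt\iota\,\sigma|\eta_k|\quad\text{for some }\beta_k\in[0,2X_k/\lambda]. \tag{4.5}$$

For k = 0 take β₀ = 0. Assume (4.5) for k. Then $|\xi_k|=(1+O(\iota))|\eta_k|$ and $\|e_k\|=O(\sigma|\eta_k|)$.

*The step length.* Since $\beta_k$ is real and is O(σ),

$$q_k^TAq_k=2|\xi_k|^2+(\operatorname{Re}\nu+o(\sigma))|\eta_k|^2=\|F_k\|^2-(X_k+o(\sigma))|\eta_k|^2.$$

The left side of (2.1) is $\|F_k\|^2-tq_k^TAq_k$, which is negative for t ≥ 1/ρ. At t = 1 it is $(X_k+o(\sigma))|\eta_k|^2$, while the right side is $(2\sigma+o(\sigma))|\eta_k|^2$. Hence $t_k=1$ and $G_k=(I-A)F_k-Ae_k$. It follows that

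$$\|G_k\|^2=(4+O(\iota))|\eta_k|^2,\qquad \delta_k=X_k/4+o(\sigma).$$

*The ratio.* We have $\xi_{k+1}=(1-\delta_kW_1)\xi_k$ and $\eta_{k+1}=(1-\delta_kW_2)\eta_k$, where

$$W_1=\Lambda-\Lambda^2+i\beta_k\Lambda^2+o(\sigma),\qquad W_2=\nu-\nu^2(1+o(\sigma)).$$

Consequently

$$|1-\delta_kW_1|^2-|1-\delta_kW_2|^2=\delta_k\left[-2\zeta+8\sqrt2\,\beta_k+\tfrac92X_k+o(\sigma)\right].$$

The difference $X_k-X_{k+1}$ equals this expression times $|\xi_k|^2/|\eta_{k+1}|^2$. It is therefore O(σ²) and has the sign of the bracket.

If $X_k\ge\zeta/2$, the bracket is at least ζ/4 + o(σ) > 0. If $X_k\le6\sigma$, it is at most −2ζ + (27+136/λ)σ + o(σ) < 0. Hence $X_{k+1}\in[3\sigma,\zeta]$.

*The new direction.* From $y_k=-\delta_kAG_k$ we get

$$y_k=\delta_k\left[(3\sqrt2\,i\xi_k,0)+O(\iota|\eta_k|)\right].$$

Thus $F_{k+1}^Ty_k=O(\iota\sigma|\eta_k|^2)$ and $F_{k+1}^Tq_k=(1+O(\sigma))\|F_k\|^2$. Lemma 3.1 now gives

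$$e_{k+1}=-(i\beta_{k+1}\xi_{k+1},0)+O(\iota\sigma|\eta_{k+1}|),\qquad \beta_{k+1}=3\sqrt2\,\delta_k\|F_k\|^2/D_k.$$

Here $0\le\beta_{k+1}\le3\sqrt2\,\delta_k/\lambda\le2X_{k+1}/\lambda$. For small ι, the remainder is at most $\sqrt\iota\,\sigma|\eta_{k+1}|$. This proves (4.5).

*The count.* Both $\|F_k\|$ and $\|G_k\|$ are at least $|\eta_k|$, so stopping requires $|\eta_k|\le\varepsilon$. Moreover,

$$|\eta_{k+1}|\ge(1-\delta_k\operatorname{Re}W_2)|\eta_k|\ge\left(1-\zeta(\operatorname{Re}\nu+2|\nu|^2)\right)|\eta_k|.$$

Finally, |ξ₀| ≤ |η₀| and |Λ| ≥ |ν| give |η₀| ≥ |ν|‖x₀‖/2. This proves (4.4). □

**4.3. Theorem:** There are c, C > 0 such that the following hold for Algorithm 2.1 when $\min\{S,Q,\bar tL\}\ge C$. In each case F is a linear L-Lipschitz map on ℝ⁴, and the bound holds on a nonempty open subset of the ball ‖x₀‖ < R.

(a) There is a cocoercive F with N ≥ cSQ².

(b) If κ = L/μ ≥ C and Q ≥ 16κ², there is a μ-strongly monotone F with N ≥ cSκ log Q.

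**Proof:** Some trial value t satisfies 4 ≤ tL < 4/ρ. Rescale so that this value is 1. Then 4 ≤ L < 4/ρ, and σ = L/S is small. We apply Lemma 4.2 with R/2 < ‖x₀‖ < R. Since |Λ|² ≤ 8 and |ν| ≤ 1, the map is L-Lipschitz.

For (a), take ν = ω² + iω with ω = 8ε/R = 8L/Q. Then Re Λ ≥ |Λ|²/4 and Re ν ≥ |ν|²/4, so F is cocoercive. The logarithm in (4.4) is at least log 2, and Re ν + |ν|² ≤ 3ω².

For (b), take ν = μ = L/κ. The logarithm in (4.4) is at least log(Q/(4κ)) ≥ ½ log Q. □

The last example shows that Theorem 3.4 cannot be improved using (3.1) alone.

**4.4. Theorem:** There are c, C > 0 with the following property. Suppose that S ≥ C and $\min\{Q,\bar tL\}\ge C\sqrt S$. Then there are a convex function on ℝ³, a starting point and admissible directions, used in place of (1.3), such that B1–B3 hold for its gradient and $N\ge cS^{3/2}Q$.

**Proof:** Normalize L = 1 and ε = 1/2, so that R = Q/2. Put

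$$V=100/\rho,\qquad H=\max\{V^2+1,\ \lambda\theta(V+2)\},\qquad g=(50H^2\sigma/\rho)^{1/2},\qquad \Delta=50g^2/\rho.$$

The map

$$F(v,h,p)=(v,\ h_+,\ \min\{p_+,g\})$$

is the 1-Lipschitz gradient of a convex function, and F(0) = 0. Start at x₀ = (4, H, R/2). For large C,

$$\|x_0\|\le R,\qquad \Delta\le1/2,\qquad \bar t\ge25/g,\qquad R/4\ge g+50/(\rho g).$$

Suppose that $x_k=(v,H,p)$ with 1 ≤ |v| ≤ V and p ≥ R/4. Take a = g if |v| ≥ 2 (a *short* step), and a = 1 otherwise (a *long* step). Choose

$$q_k=\big(0,\ H+(v^2+g^2-ga)/H,\ a\big).$$

Then $F_k^Tq_k=\|F_k\|^2$ and $\|e_k\|\le V+2$, so (3.1) holds. Also $q_k^h\ge H$ and $H^2\le\|q_k\|^2\le2H^2$.

For t ≥ 1, the left side of (2.1) is at most ga, with equality when t ≤ 50a/(ρg). So every t ∈ [1, 25a/(ρg)] is accepted and every t > 50a/(ρg) is rejected. Hence $25a/g\le t_k\le50a/(\rho g)$ and $G_k=(v,0,g)$. The algorithm does not stop, h stays equal to H, and

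$$v_{k+1}=(1-\delta_k)v,\qquad p_{k+1}=p-g\delta_k,\qquad \frac{25a^2}{v^2+g^2}\le\delta_k\le\frac{50a^2}{\rho(v^2+g^2)}.$$

A short step has $\delta_k\le\Delta$, so $1\le(1-\Delta)|v|\le|v_{k+1}|\le V$. A long step has $5\le\delta_k\le50/\rho$, so $4\le|v_{k+1}|\le V$.

Before each long step, |v| must fall from at least 4 to below 2. This takes at least 1/(2Δ) short steps. Therefore $\sum_{j<k}\delta_j\le k\Delta(1+100/\rho)$, and $p_k\ge R/4$ for all k ≤ cR/(gΔ). Since gΔ is a constant multiple of $S^{-3/2}$, the result follows. □

**4.5. Remark:** The factor S² in Theorem 4.1 comes from the form of the line search. Replace the right side of (2.1) by $\frac12\|F_k\|^2$, a test of the kind used in [12]. Every t ≤ 1/(2LB²) is still accepted, so $\|G_k\|\le ML\|u_k\|$ as before. Now

$$\|x_{k+1}-x_k\|=\frac{G_k^Tu_k}{\|G_k\|}\ge\frac{\|F_k\|}{2MBL}.$$

Under B1–B3, (3.4) then gives N ≤ 4M²B²Q² for the same direction (1.3).

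## 5. Conclusions

Backtracking under (1.4) can stay close to the exact step for as long as the standard estimates allow. In the parameter ranges of Section 4, the constant σ costs the Liu–Storey projection method a worst-case factor of exact order (L/σ)² on monotone equations. On cocoercive and strongly monotone equations the factor is L/σ. These orders hold for every choice of λ, θ, r and ρ. For monotone equations, the test of Remark 4.5 removes the loss.

For gradients of convex functions with Lipschitz gradient, the method needs only O(1/ε) iterations. The accompanying factor (L/σ)^{3/2} is exact over all admissible directions, in the range of Theorem 4.4. We have not determined the exact factor for the direction (1.3) on this class.
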